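# Topology Estimation without Synchronized Phasors in Multi-Phase Power Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The radial topology of a three-phase distribution grid can be learned by testing quartets of nodal voltages for conditional independence. Such tests use six real numbers per node, measured against a common clock. This paper asks how much a meter really has to report. We show that any four independent quantities that need no phase reference are enough, for example three phase-to-neutral magnitudes and one phase-to-phase magnitude. The meters may differ from node to node, and their gains, wiring and phase labels may be unknown. A line is detected by the vanishing of a $12\times12$ determinant of covariances. The guarantee holds for power flow linearized at the flat profile or at almost any other operating point, for all line impedances, and for almost all nodal load covariances. Four cannot be lowered to three: for every type of three-channel meter, we construct exponentially many grids with distinct topologies and identical readings.

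**Index Terms**—Distribution networks, Unbalanced three-phase, Smart meters, Topology learning, Rank constraints, Identifiability

## I. Introduction

A distribution grid is built with more lines than it uses. Switches select a tree of energized lines, and the operator's record of this tree is often out of date. Deka, Chertkov and Backhaus [1] showed how to read the tree of an unbalanced three-phase grid from its voltage statistics. They declare two nodes adjacent when their voltages make some third and fourth voltages conditionally independent. This quartet test needs neither impedances nor load statistics. It does need full phasors at the two conditioning nodes, and hence precise synchronization: at 60 Hz, one microsecond amounts to about $0.02^\circ$.

In [1], three phases are a generalization that the method accommodates. They are also a resource. Without the clock, a single-phase meter loses one of its two coordinates. A three-phase meter loses only one of six, because it can compare its own phases with each other. This suggests the question studied here. *How many numbers must a meter report for the quartet method to work, and must any of them refer to a clock?*

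### A. Prior Work

Quartet tests were introduced for single-phase grids in [2] and extended to three phases in [1]. The graphical model behind them was studied for meshed grids in [3]. All three works use synchronized phasors, as does recent work on admittance estimation [4]. The field is surveyed in [5].

Methods for unsynchronized data compensate with other assumptions. For single-phase magnitudes, [6] requires a common resistance-to-reactance ratio, and [7] imposes sign conditions on moments of the injections. The likelihood method of [8] verifies switch states within a known line infrastructure. For multi-phase grids, [9] fits a tree by mutual information. The closest guarantee is that of Bariya, Deka and von Meier [10], who recover phases and topology jointly under assumptions on line impedances and load statistics. We know of no earlier guarantee for unsynchronized meters that covers arbitrary impedances and general covariances within a node. Nor do we know of a lower bound on the number of channels.

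Our tools have known sources. Relating the rank of a covariance block to vertex cuts, through Menger's theorem on a doubled graph, is the trek-separation method of Sullivant, Talaska and Draisma [11]. The connection between Laplacian minors and disjoint paths is classical [12]. Eliminating the common angle is the starting point of multi-phase branch flow models [13].

### B. Contribution

The first contribution is a count. Loads below a line influence the grid above it through six real numbers. Loads above the line influence the grid below it through six as well, but one of these only rotates all downstream phasors together. A meter without a clock cannot see that rotation. The covariance across a line therefore has rank at most eleven, while three meters with four channels each supply twelve readings.

The second contribution is the converse. For every set of impedances and meters, and almost all load covariances, the rank falls below twelve only where the tree forces it to. This gives an algorithm with $O(N^3)$ quartet tests on $N$ nodes.

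The third contribution is a matching impossibility result. No three-channel meter admits such a guarantee, even if it is calibrated and synchronized.

Section II describes the grid and the meters, and Section III linearizes them. Section IV states the rank theorems, which Section V uses for learning. Section VI gives the lower bound, and Section VII concludes. The proofs are in the supplementary material.

## II. Distribution Grid: Structure, Power Flows & Meters

**Radial Structure**: The load nodes $1,\dots,N$ form a tree $\mathcal T$. The substation, node $0$, is attached to node $1$. As in [1], the object to be learned is $\mathcal T$. A line of $\mathcal T$ is *inner* if neither of its ends is a leaf of $\mathcal T$. Every node has $m$ phases, and the main case is $m=3$.

**Notations**: We write $\tilde i^2=-1$ and identify $\mathbb C^m$ with $\mathbb R^{2m}$. Ranks and dimensions are real unless stated otherwise. The entrywise product is $\circ$. For a matrix $M$ with blocks indexed by nodes, $M[W,F]$ has block rows $W$ and block columns $F$. "Almost all" means outside the zero set of a nonzero polynomial.

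**Power Flow**: Each line $(nk)$ has a complex symmetric $m\times m$ impedance $z_{nk}$ with positive definite real part. The substation voltage $V_0$ is fixed and has entries of modulus one. The injection at node $n$ is

$$S_n(V)=V_n\circ\overline{\sum_{k\sim n}z_{nk}^{-1}(V_n-V_k)}.\tag{1}$$

**Meters**: The meter at node $n$ reports $g_n(V_n)\in\mathbb R^d$, where $g_n$ is smooth near the operating point. We call $d$ the number of *channels*. The functions $g_n$ are unknown to the learner and need not be equal. A meter is *clock-free* if

$$g_n(e^{\tilde i\theta}V_n)=g_n(V_n)\qquad\text{for all real }\theta.\tag{2}$$

An example with four channels is $(|V^a|,|V^b|,|V^c|,|V^a-V^b|)$. Adding $|V^b-V^c|$ gives five. Clock-free readings must still be matched to the same load snapshot. This requires timing on the scale of load changes, rather than a small fraction of a cycle.

## III. Linear Model of the Readings

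Let $J$ be the real Jacobian of (1) at an operating point $V^*$. At the flat profile, where every $V_n^*=V_0$, we have

$$(Jv)_n=V_0\circ\overline{(Yv)_n},\tag{3}$$

with $Y$ the reduced admittance matrix. Up to a change of coordinates at each node, this is the model LC-PF3 of [1]. We allow other operating points as well.

**Assumption 1**: No entry of $V^*$ is zero, and $J[Q,Q]$ is invertible for every nonempty set $Q$ of load nodes.

The Hermitian part of $Y$ is positive definite, so Assumption 1 holds at the flat profile. Each $\det J[Q,Q]$ is a polynomial in $V^*$. The assumption therefore also holds near the flat profile, and at almost all operating points.

Two properties follow by differentiating (1).

- **(J1)** For $n\ne k$, the block $J_{nk}$ is invertible if $n$ and $k$ are adjacent, and zero otherwise.
- **(J2)** The vector $\rho$ with blocks $\rho_n=\tilde iV_n^*$ satisfies $(J\rho)_n=0$ for all $n\neq1$.

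For (J1), the block of adjacent nodes is $u\mapsto-V_n^*\circ\overline{z_{nk}^{-1}u}$. For (J2), rotating all load voltages together changes only the injection next to the substation.

**Assumption 2**: The derivative $C_n$ of $g_n$ at $V_n^*$ has rank $d$.

For a clock-free meter, (2) gives $C_n\rho_n=0$. Both examples above satisfy Assumption 2 whenever no two phase voltages at the node are collinear.

**Assumption 3**: The injection fluctuations $s_n\in\mathbb R^{2m}$ have zero mean and positive definite covariances $\Omega_n$. Fluctuations at distinct nodes are uncorrelated.

Put $H=J^{-1}$. The linearized voltages are $v=Hs$, and the linearized readings are $x_n=C_nv_n$. For a node set $W$, let $G_{W,n}$ be the matrix obtained by stacking the blocks $C_wH_{wn}$, $w\in W$. The covariance $\Sigma$ of the readings satisfies

$$\Sigma[W_1,W_2]=\sum_{n=1}^N G_{W_1,n}\,\Omega_n\,G_{W_2,n}^T.\tag{4}$$

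## IV. Rank Constraints from Power Flows

For a node $a$ and a node set $W$, let $R(a,W)$ be the union of the components of $\mathcal T-a$ that meet $W$. Call two node sets $W_1,W_2$ *pinched* if

$$R(a,W_1)\cap R(b,W_2)=\emptyset$$

for some nodes $a,b$. The sets may overlap, and $a$ may equal $b$.

**Theorem 1.** *Let $W_1,W_2$ be pinched. The following hold for all load covariances.*

1. *If the meters are clock-free, then $\operatorname{rank}\Sigma[W_1,W_2]\le4m-1$.*
2. *If $V^*$ is flat and all $C_n$ have the same kernel, then $\operatorname{rank}\Sigma[W_1,W_2]\le2m+d$.*

The converse needs no genericity of impedances or meters. This matters because real feeders repeat a few line and meter types.

**Theorem 2.** *Fix the impedances, the operating point and the meters. Let $W_1,W_2$ have at least three nodes each and not be pinched.*

1. *For almost all $(\Omega_n)$, $\operatorname{rank}\Sigma[W_1,W_2]\ge3d$.*
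2. *Let $m=3$ and $d=5$, and fix any positive definite matrices $\Omega_n^0$. For almost all positive scalars $(t_n)$, the covariances $\Omega_n=t_n\Omega_n^0$ give $\operatorname{rank}\Sigma[W_1,W_2]\ge12$.*

Part 2 covers structured loads, such as loads that are also uncorrelated between phases.

For distinct nodes $i,j,k,l$, say that $(ij)$ *splits* $k$ from $l$ if $(ij)$ is a line on the path from $k$ to $l$.

**Lemma 1.** *The sets $\{i,j,k\}$ and $\{i,j,l\}$ are pinched if and only if $(ij)$ splits $k$ from $l$.*

## V. Topology Learning using Quartet Ranks

In this section $m=3$, and the meters are clock-free with $d\in\{4,5\}$. Define the quartet matrix

$$M(k,l\,|\,i,j)=\Sigma[\{i,j,k\},\{i,j,l\}].$$

Its rank is $2d$ plus the rank of the partial covariance of $x_k,x_l$ given $x_i,x_j$. With synchronized phasors, the Gaussian test of [1] asks this partial covariance to vanish. With five channels we ask it to have rank at most one. With four channels we ask it to be singular.

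We keep the depth condition of [1].

**Assumption 4**: $\mathcal T$ contains a path with at least four lines.

**Theorem 3.** *Fix the grid, the operating point and the meters. For almost all load covariances, every quartet satisfies*

$$\operatorname{rank}M(k,l\,|\,i,j)\le11\iff(ij)\text{ splits }k\text{ from }l,\tag{5}$$

*and Algorithm 1 returns $\mathcal T$. For $d=5$, the same holds for almost all rescalings $(t_n\Omega_n^0)$ of any given positive definite covariances.*

**Algorithm 1: Topology Learning from Clock-Free Meters**

**Input:** Covariance $\Sigma$ of the readings. **Output:** Tree $\mathcal T$.

1. For each pair $\{i,j\}$, pick any other node $k$. Let $B$ be the set of nodes $l\notin\{i,j,k\}$ with $\operatorname{rank}M(k,l\,|\,i,j)\le11$.
2. If $B\neq\emptyset$, accept $(ij)$. Record its two sides: $B$, and the set of nodes outside $B\cup\{i,j\}$.
3. For each accepted line, find another accepted line sharing an end. Name them $(ij)$ and $(jl)$. Assign the side of $(ij)$ that contains $l$ to $j$, and the other side to $i$.
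4. For each node $k$ on no accepted line, direct every accepted line toward the end whose side contains $k$. Attach $k$ to the unique sink.

**Execution**: Steps 1 and 2 find the inner lines, and Steps 3 and 4 place the leaves. There are $O(N^3)$ rank tests, each of constant size. For $d=4$, each test is a single $12\times12$ determinant.

**Thresholding**: With data, rank is replaced by a canonical correlation. For the two triples $W_1,W_2$ of a quartet, let $\kappa$ be the twelfth largest singular value of

$$\Sigma[W_1,W_1]^{-1/2}\,\Sigma[W_1,W_2]\,\Sigma[W_2,W_2]^{-1/2}.$$

Let $\hat\kappa$ be its value for the sample covariance. Neither changes under an invertible linear recalibration of any meter.

**Theorem 4.** *Suppose that (5) holds. Let $\gamma\in(0,1]$ be a lower bound for $\kappa$ over the quartets that are not split. Run Algorithm 1 on $n_s$ independent samples, with $\hat\kappa<\gamma/2$ as the rank test.*

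1. *In the linear model with Gaussian loads, the output is $\mathcal T$ with probability at least $1-\delta$ once*
$$n_s\ge1+100\,\gamma^{-2}\Big(\sqrt{20}+\sqrt{2\log(2N^3/\delta)}\Big)^2 .$$
2. *Let $s$ be bounded. Let the readings be $g_n(V_n)$, where $V$ is the solution near $V^*$ of the nonlinear equations $S(V)=S(V^*)+\sigma s$. For every sufficiently small $\sigma>0$, almost surely the output is $\mathcal T$ for all large $n_s$.*

**Meter Noise**: Suppose that meter noise is uncorrelated in time and with the loads, and that the load processes are stationary and mutually uncorrelated. The lag-one covariance of the readings then has the form (4), with $\Omega_n$ the lag-one autocovariance of load $n$. The proof of Theorem 1 uses neither symmetry nor definiteness of $\Omega_n$. The polynomial in Theorem 2(1) stays nonzero on the larger space of all square matrices. Hence Algorithm 1, applied to the lag-one covariance, is exact for almost all such autocovariances at any noise level.

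## VI. Limits of Learning with Three Channels

With three channels the quartet matrix is $9\times9$, and Theorem 1 places no constraint on it. The next result shows that no other method can restore the guarantee.

**Theorem 5.** *Let $V^*$ be flat, and let all meters have the same derivative $C$, with $d\le m$ channels. The meters need not be clock-free, and $C$ may be known. For every $K\ge2$ there are $2^K$ grids on the same $2K+1$ load nodes with the following properties.*

1. *Their trees are distinct and satisfy Assumption 4. All resistance and reactance matrices are symmetric and positive definite.*
2. *For any two of the grids, a fixed permutation of the loads, followed by a fixed invertible linear map at each node, turns loads of the first into loads of the second with exactly the same readings.*

This correspondence acts sample by sample. It preserves independence between nodes, and it preserves null sets of covariances. So no estimator can be correct for almost all covariances on two of these grids. Higher moments and temporal structure cannot separate the grids either.

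**Corollary 1.** *Consider the flat $m$-phase model with identical meters, under Assumptions 2–4. The tree can be learned for all impedances and almost all load covariances if and only if $d\ge m+1$. Clock-free meters can achieve this if and only if $m\ge2$.*

## VII. Conclusion

In a three-phase radial grid, quartet learning does not need synchronized phasors. Any four independent clock-free channels per node suffice, without calibration or phase labels, and no type of three-channel meter gives the same guarantee.

The results are mathematical, and we report no simulations. We prove no lower bound on the margin $\gamma$, which governs the data needed in practice. Theorem 5 uses special impedances, so it leaves open what three channels reveal when the impedances are generic. Feeders with missing phases, and loads with singular covariances, also remain to be treated.

## VIII. Supplementary Material

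### A. Proof of Theorem 1

Fix a node $a$ and a set $W$, and put $R=R(a,W)$. Then $W\subseteq R\cup\{a\}$. By (J1), the equations $(Jv)_n=0$ for $n\in R$ involve only $v_R$ and $v_a$. By Assumption 1 they are equivalent to $v_R=Lv_a$ for a fixed matrix $L$. On their solutions, the readings at $W$ are therefore a fixed linear function

$$x_W=\Phi\,v_a,\qquad\operatorname{rank}\Phi\le2m.$$

If $n\notin R$, each column of the block column $H_{\cdot n}$ solves these equations. Hence

$$\operatorname{range}G_{W,n}\subseteq\operatorname{range}\Phi\qquad\text{for all }n\notin R.\tag{6}$$

Suppose in addition that $1\notin R$. By (J2), $\rho$ solves the equations on $R$. Clock-free meters annihilate $\rho$, so $\Phi\rho_a=0$. Since $\rho_a\ne0$, this gives $\operatorname{rank}\Phi\le2m-1$. In the setting of part 2, every vector that is constant across nodes solves the equations on $R$, by (3). Then $\Phi$ annihilates the common kernel of the meters, and $\operatorname{rank}\Phi\le d$.

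Now let $R_1=R(a,W_1)$ and $R_2=R(b,W_2)$ be disjoint, with associated maps $\Phi_1,\Phi_2$. Split the sum (4) in two. By (6), the terms with $n\notin R_1$ have their columns in the range of $\Phi_1$. The remaining terms have $n\notin R_2$, so their transposed rows lie in the range of $\Phi_2$. Thus

$$\operatorname{rank}\Sigma[W_1,W_2]\le\operatorname{rank}\Phi_1+\operatorname{rank}\Phi_2.$$

Node $1$ lies in at most one of $R_1,R_2$. So the improved bound applies to at least one summand, which proves both parts. ∎

### B. Disjoint Paths and Invertible Responses

Call node sets $F,W$ of equal size *linked* if they can be matched by vertex-disjoint paths of $\mathcal T$. A path may consist of a single node.

**Lemma 2.** *If $F$ and $W$ are linked, then $H[W,F]$ is invertible.*

*Proof.* It suffices to show that $v=0$ whenever $v$ vanishes on $W$ and $Jv$ vanishes outside $F$. Suppose instead that the set $\{n:v_n\ne0\}$ has components $Q_1,\dots,Q_r$, with $r\ge1$.

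Each $Q_h$ contains a node $f_h\in F$. Otherwise $J[Q_h,Q_h]v_{Q_h}=0$, contrary to Assumption 1. Follow the linking path from $f_h$ toward $W$, and let $b_h$ be its first node outside $Q_h$. This node exists because $v$ vanishes on $W$, and it satisfies $v_{b_h}=0$. Since the paths are disjoint, the nodes $b_h$ are distinct and lie outside $F$.

The equation at $b_h$ is therefore $\sum_{k\sim b_h}J_{b_hk}v_k=0$, summed over neighbors in $\mathcal T$. As $\mathcal T$ is a tree, $b_h$ has exactly one neighbor in $Q_h$. That neighbor contributes a nonzero term, by (J1). So $b_h$ is adjacent to a second component as well.

Contract each $Q_h$ to a point. The $r$ contracted points and the $r$ nodes $b_h$ span at least $2r$ edges. A forest on $2r$ vertices has fewer, which is a contradiction. ∎

**Lemma 3.** *Let $W_1,W_2$ have at least three nodes each and not be pinched. Then some triple $F$ is linked both to a triple in $W_1$ and to a triple in $W_2$.*

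*Proof.* Take two copies of $\mathcal T$, with every line traversable in both directions. Add an arc from each node of the first copy to the same node of the second. Consider directed paths from $W_1$ in the first copy to $W_2$ in the second. Each crosses between the copies exactly once. If three such paths are vertex-disjoint, their crossing nodes form the required set $F$.

Otherwise, Menger's theorem gives a set of at most two vertices that meets every such path. This set cannot lie within the first copy: a node of $W_1$ outside it could cross at once and continue to $W_2$. By symmetry it cannot lie within the second copy. So it consists of a node $a$ of the first copy and a node $b$ of the second.

Any node of $R(a,W_1)\cap R(b,W_2)$ would be the crossing node of a path avoiding both. The intersection is therefore empty, and $W_1,W_2$ are pinched, contrary to hypothesis. ∎

### C. Proof of Theorem 2

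By Lemma 3, we may pass to subsets and assume that $W_1,W_2$ are triples linked to a common triple $F$.

*Part 1.* We use Rado's theorem [14] in the following form. A finite list of subspaces has linearly independent representatives, one from each, if and only if every $r$ members of the list span a space of dimension at least $r$.

Let $W$ be either triple. For $F'\subseteq F$, let $W'\subseteq W$ be the nodes matched to $F'$. By Lemma 2, $H[W',F']$ is invertible. Each $C_w$ is onto, so the matrix with blocks $C_wH_{wf}$, for $w\in W'$ and $f\in F'$, has rank $d|F'|$. Consequently

$$\dim\sum_{f\in F'}\operatorname{range}G_{W,f}\ge d|F'|.$$

Apply Rado's theorem to the list in which each $\operatorname{range}G_{W,f}$, $f\in F$, appears $d$ times. It yields $2m\times d$ matrices $E_f$ such that the $3d\times3d$ matrix

$$P_W(E)=\big[\,G_{W,f}E_f\,\big]_{f\in F}$$

is invertible.

Thus $\det P_{W_1}$ and $\det P_{W_2}$ are nonzero polynomials in $E$. Choose one $E$ at which neither vanishes. Put $\Omega_f=E_fE_f^T$ for $f\in F$, and $\Omega_n=0$ elsewhere. Then (4) gives

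$$\Sigma[W_1,W_2]=P_{W_1}(E)\,P_{W_2}(E)^T,$$

which is invertible.

Hence $\det\Sigma[W_1,W_2]$ is a nonzero polynomial on the space of symmetric matrices $(\Omega_n)$. The positive definite tuples form an open subset of this space, so the determinant is nonzero for almost all of them.

*Part 2.* The cross-covariance of the full voltages is the $18\times18$ matrix

$$\sum_nt_n\,H[W_1,n]\,\Omega_n^0\,H[W_2,n]^T.$$

By Lemma 2, it is invertible when $t$ is the indicator of $F$. It is therefore invertible for almost all $t$. We obtain $\Sigma[W_1,W_2]$ by multiplying it on each side by a matrix of rank $15$. Sylvester's inequality gives rank at least $15+15-18=12$. ∎

### D. Proofs of Lemma 1 and Theorem 3

Put $W_1=\{i,j,k\}$ and $W_2=\{i,j,l\}$. Suppose that $(ij)$ splits $k$ from $l$, with $k$ on the side of $i$. Then $R(j,W_1)$ and $R(i,W_2)$ are the two components left by deleting the line. They are disjoint.

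Conversely, let $R_1=R(a,W_1)$ and $R_2=R(b,W_2)$ be disjoint. They contain $W_1\setminus\{a\}$ and $W_2\setminus\{b\}$ respectively, which forces $\{a,b\}=\{i,j\}$. Say $a=j$ and $b=i$. A node strictly between $i$ and $j$ would lie in both sets, so $(ij)$ is a line. Now $R_1$ contains the whole side of $i$, and $R_2$ the whole side of $j$. Since $k\in R_1$ and $l\in R_2$, disjointness places $k$ and $l$ on opposite sides. This proves Lemma 1.

For $m=3$ and $d\ge4$ we have $4m-1=11<3d$. Theorems 1 and 2 and Lemma 1 give (5), after discarding the exceptional sets of finitely many quartets.

Under (5), the set $B$ in Step 1 is nonempty exactly when $(ij)$ is an inner line. In that case it consists of the nodes, other than $i$ and $j$, on the side opposite $k$. The inner lines form a subtree, and Assumption 4 gives it at least two lines. So Step 3 is always possible, and it labels the sides correctly. In Step 4, every inner line points toward the neighbor of the leaf $k$. That neighbor is the unique sink. ∎

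### E. Proof of Theorem 4

Let $\Sigma_Q$ be the covariance of the readings of a quartet. It is positive definite and has order at most $20$. Suppose that its estimate satisfies

$$(1-\varepsilon)\Sigma_Q\preceq\hat\Sigma_Q\preceq(1+\varepsilon)\Sigma_Q,\qquad\varepsilon=\gamma/4.\tag{7}$$

After whitening both triples by their true covariances, the error in the cross-covariance has norm at most $\varepsilon$. Passing to the estimated whitening multiplies each singular value by a factor between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$. Hence

$$\frac{\kappa-\varepsilon}{1+\varepsilon}\le\hat\kappa\le\frac{\kappa+\varepsilon}{1-\varepsilon}.$$

A split quartet has $\kappa=0$, so $\hat\kappa\le\gamma/3$. Any other quartet has $\hat\kappa\ge3\gamma/5$. The test is thus correct whenever (7) holds.

*Part 1.* With probability at least $1-2e^{-u^2/2}$, all singular values of a $\nu\times p$ standard Gaussian matrix, $\nu\ge p$, lie within $\sqrt p+u$ of $\sqrt\nu$ [15]. Take $\nu=n_s-1$, $p=4d$ and $u=\sqrt{2\log(2N^3/\delta)}$. The eigenvalues of the whitened sample covariance then lie between $(1-\gamma/10)^2$ and $(1+\gamma/10)^2$, which implies (7). A union bound over at most $N^3$ tests completes the argument.

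*Part 2.* Since $s$ is bounded, the inverse function theorem gives

$$\sigma^{-1}\big(g_n(V_n)-g_n(V_n^*)\big)=x_n+O(\sigma)$$

uniformly in $s$. For small $\sigma$, the covariance of these rescaled readings satisfies (7) with $\varepsilon/2$ in place of $\varepsilon$. By the strong law of large numbers, their sample covariance eventually satisfies (7). Rescaling does not change $\hat\kappa$. ∎

### F. Proofs of Theorem 5 and Corollary 1

Adding channels only strengthens the claim, so assume $d=m$. Then $E=\ker C$ is a real subspace of $\mathbb C^m$ of dimension $m$.

**Two line types.** We first find symmetric impedances $z,w$ such that the real-linear maps $A=Cz$ and $B=Cw$ together form a bijection

$$(A,B):\mathbb C^m\to\mathbb R^m\times\mathbb R^m.\tag{8}$$

Let $h$ be the complex dimension of $E\cap\tilde iE$. In a suitable complex basis,

$$E=\mathbb C^h\oplus\mathbb R^{m-2h}\oplus\{0\}^h.$$

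Let $U$ exchange the outer blocks and multiply the middle block by $\tilde i$. Then $U$ is invertible and $UE\cap E=\{0\}$.

Every complex square matrix is a product of two symmetric matrices [16]. So $U=zw^{-1}$ with $z,w$ symmetric and invertible. The kernel of (8) is then $z^{-1}(E\cap UE)=\{0\}$.

The determinant of (8) is thus a nonzero real polynomial on pairs of symmetric matrices. It remains nonzero at some pair whose real and imaginary parts are all positive definite. Scaling $w$ by a small positive number gives $z-2w$ the same positivity.

For meters that report the $m$ phase magnitudes, an explicit choice is $z=(5+5\tilde i)I$ and $w=(2+\tilde i)I$.

**The grids.** Join node $1$ to the substation by a line of impedance $z$. Attach $K$ laterals to node $1$. Each has two nodes $p,q$ and takes one of two forms:

$$\text{I:}\quad 1\ \overset{z+w}{\longleftrightarrow}\ p\ \overset{w}{\longleftrightarrow}\ q,\qquad\qquad\text{II:}\quad 1\ \overset{z-2w}{\longleftrightarrow}\ q\ \overset{w}{\longleftrightarrow}\ p.$$

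This gives $2^K$ distinct trees, each containing a path with four lines.

**The loads.** By (3), we may describe load $n$ by its current $\iota_n=(Yv)_n$, which is an invertible real-linear function of $s_n$. The voltage difference along a line is its impedance times the total current injected below it. In form I,

$$x_q-x_1=A(\iota_p+\iota_q)+B\iota_p+2B\iota_q,\qquad x_p-x_q=-B\iota_q.\tag{9}$$

In form II, with currents $\iota'$,

$$x_q-x_1=(A-2B)(\iota_p'+\iota_q'),\qquad x_p-x_q=B\iota_p'.\tag{10}$$

Using the bijection (8), define $\iota_p'$ from $\iota_q$, and $\iota_q'$ from $\iota_p$, by

$$A\iota_p'=A\iota_q,\quad B\iota_p'=-B\iota_q,\qquad A\iota_q'=A\iota_p,\quad B\iota_q'=-\tfrac12B\iota_p.$$

Both maps are invertible, and substituting them turns (10) into (9).

Finally, $x_1=A\sum_n\iota_n$ is unchanged, because $A(\iota_p'+\iota_q')=A(\iota_p+\iota_q)$. So every reading in the grid is unchanged. Each lateral can be converted separately, which proves Theorem 5. ∎

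For Corollary 1, necessity of $d\ge m+1$ is Theorem 5. If $d\ge m+1$, then $2m+d<3d$. By Theorems 1(2) and 2(1), the proof of Theorem 3 applies with $11$ replaced by $2m+d$. A clock-free meter has at most $2m-1$ independent channels, and the $m$ magnitudes with the $m-1$ angles between phases attain this number. Finally, $2m-1\ge m+1$ exactly when $m\ge2$. ∎
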